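# A Sharp Lower Bound on the Stronger Country's Chance of Victory in All-Pay Annexation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the all-pay model of annexation of Kang and Unwin, two countries divide privately known resources between arms and production, and the loser keeps a fraction $\alpha$ of its output. We ask how likely the militarily stronger country is to win when the private resource variables are independent draws from an arbitrary common continuous distribution. For every $\alpha\in[0,1)$ and every ratio $\lambda<1$ of military potentials, we find the exact infimum of this probability over distributions, production levels and equilibria. The infimum is always below $1/2$, equals $(1-\lambda)/(2-\lambda)$ for total conquest, and vanishes exactly when $\lambda\ge1-\alpha$. It is approached by explicit equilibria in which the stronger country is also the more productive. For a given production ratio $\beta$, the stronger country is guaranteed at least even odds if and only if $\beta\ge\lambda$. For $\beta<\lambda$ we determine the worst-case shortfall from $1/2$ within a factor $9/2$, and exactly on part of the parameter range.

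## 1. Introduction

Hodler and Yektaş [1] modelled war as an all-pay auction in which a country's private resources are both its budget and its stake. Kang and Unwin [2] extended the model from total conquest to partial annexation. They computed quasi-equilibria, which ignore the resource constraints. For countries with no comparative advantage, they concluded that a country ahead in both arms and production is the expected winner. Both papers take resources to be uniformly distributed.

We determine how far this conclusion can be extended. Some limit is to be expected. Hirshleifer's paradox of power [3] says that the poorer side fights harder, and in [1] a comparative advantage in warfare can outweigh a moderate military disadvantage. For uniform resources, however, a large enough military lead does make a country the favourite.

We show that no finite lead does so for all distributions, and we find exactly what a given lead guarantees. For example, a country with twice its rival's military potential is guaranteed a winning probability of $1/3$ under total conquest. The guarantee is $2/9$ if the loser keeps a quarter of its output, and $0$ if the loser keeps half. None of these values can be improved. All our results concern true equilibria, with the resource constraints enforced. We know of no earlier distribution-free bound on winning probabilities in this model.

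Section 2 sets up the game. Section 3 bounds the stronger country's best responses and gives a method for constructing equilibria. The sharp bound is proved in Section 4. Section 5 fixes the production levels, Section 6 restricts the distribution, and Section 7 discusses the results and related work.

## 2. Fractional Forfeiture with General Resources

Country $i$ has public military potential $\lambda_i>0$ and production potential $\beta_i>0$. It privately observes $r_i$ and allocates $b_i\in[0,r_i]$ to arms. Its payoff, as in [2], is

$$
W_i=\begin{cases}
\alpha\beta_i(r_i-b_i)&\lambda_ib_i<\lambda_jb_j,\\
\beta_i(r_i-b_i)&\lambda_ib_i=\lambda_jb_j,\\
\beta_i(r_i-b_i)+(1-\alpha)\beta_j(r_j-b_j)&\lambda_ib_i>\lambda_jb_j.
\end{cases}
$$

Here $0\le\alpha<1$, and $\alpha=0$ is total conquest. Throughout, $r_1$ and $r_2$ are independent with a common continuous distribution function $F$ on $[0,1]$. An *equilibrium* is a Bayesian Nash equilibrium, possibly mixed, in which almost every type best responds.

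Put $\lambda=\lambda_1/\lambda_2$ and $\beta=\beta_1/\beta_2$. We always assume $\lambda<1$, so **Country 2 is the stronger**. We abbreviate

$$
\delta=1-\alpha,\qquad \mu=1-\lambda,\qquad \theta=\beta/\lambda .
$$

Let $\pi$ be the probability that Country 2 wins, and let $\Pi(\alpha,\beta,\lambda)$ be the infimum of $\pi$ over all $F$ and all equilibria.

In Country 2's units, the bids are $x_1=\lambda b_1$ and $x_2=b_2$, and the outputs are $y_1=\theta(\lambda r_1-x_1)$ and $y_2=r_2-x_2$. Given the strategies, define the nondecreasing functions

$$
A_i(x)=\alpha+\delta\Pr[x_i\le x],\qquad Y_i(x)=\delta\,\mathbb E\big[y_i\mathbf 1_{\{x_i<x\}}\big].
$$

A type $r$ that bids $x$ then earns

$$
u_1=\theta(\lambda r-x)A_2(x)+Y_2(x),\qquad u_2=(r-x)A_1(x)+Y_1(x). \tag{1}
$$

We call $H(r)=\alpha+\delta F(r)$ the *rank* of $r$. Ranks are uniform on $[\alpha,1]$. The resource level of rank $p>\alpha$ is $\rho(p)=\min\{r:H(r)\ge p\}>0$, and specifying $\rho$ specifies $F$. Since $x_1\le\lambda r_1$,

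$$
A_1(\lambda r)\ge H(r)\qquad\text{for all }r\ge0. \tag{2}
$$

**Lemma 1.** *In equilibrium ties have probability zero. Hence*

$$
\delta\pi=\mathbb E A_1(x_2)-\alpha=1-\mathbb E A_2(x_1). \tag{3}
$$

*Proof.* The bids are independent, so it suffices to exclude a common atom $x$. As $F$ is continuous, almost all types in either atom would have positive output. Then $Y_1$ jumps just above $x$, and Country 2's types in the atom can afford, and gain from, a slightly higher bid. ∎

## 3. Equilibrium Strategies

We first compare Country 2 with a country that cares only about defending its own output. For $r\ge0$ let

$$
U(r)=\sup_{x\ge0}\,(r-x)A_1(x).
$$

This function is convex and Lipschitz, with $U(0)=0$. Its left derivative, written $U'$, satisfies $U'(r)\ge U(r)/r\ge\alpha$ for $r>0$. By (2) and $U\ge0$,

$$
U(r)\ge H(s)(r-\lambda s)\qquad\text{for all }r,s\ge0. \tag{4}
$$

**Lemma 2.** *Every best response $x$ of a type $r>0$ of Country 2 has $A_1(x)\ge U'(r)$. Consequently, in equilibrium,*

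$$
\delta^2\pi\ge\int_\alpha^1\big[U'(\rho(t))-\alpha\big]\,dt. \tag{5}
$$

*Proof.* By upper semicontinuity, the supremum defining $U(r)$ is attained at some $x^*\in[0,r]$. The value of $A_1$ at any maximizer is a subgradient of $U$ at $r$, so it is at least $U'(r)$. This settles the case $x\ge x^*$. If $x<x^*$, then $Y_1(x)\le Y_1(x^*)$, so by (1) the best response $x$ is itself a maximizer. Now apply (3). ∎

For the examples we describe an equilibrium by a matching function, following Amann and Leininger [4]: rank $p$ of Country 1 makes the same bid as rank $Q(p)$ of Country 2. The unconstrained first-order conditions give $Q=K_0p^\theta$, which is eq. (5) of [2]. The next lemma lets $K_0$ increase wherever Country 1 spends everything on arms.

Call $\rho:[\alpha,1]\to[0,1]$ *regular* if it is continuous, has a continuous positive derivative on $(\alpha,1]$, and satisfies $\rho(0)=0$ when $\alpha=0$. For regular $\rho$ put

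$$
g(p)=\lambda\,\big(p\rho(p)\big)' .
$$

This is a marginal cost in the sense of Myerson [5] and Bulow and Roberts [6].

**Lemma 3.** *Let $0<\theta<1$ and let $\rho$ be regular. Let $Q:[\alpha,1]\to[\alpha,1]$ be continuous, strictly increasing and locally Lipschitz on $(\alpha,1]$, with $\rho(Q(p))>\lambda\rho(p)$ for $p>\alpha$. Define*

$$
z(p)=\lambda\alpha^{1+\theta}\rho(\alpha)+\int_\alpha^p t^\theta\big[g(t)-\rho(Q(t))\big]\,dt .
$$

*Suppose that*

1. *$z\ge0$;*
2. *$Q(p)/p^\theta$ is nondecreasing, and is locally constant where $z>0$;*
3. *$Q(1)=1$ or $z(1)=0$.*

*Then there is a pure equilibrium with*

$$
\pi=\delta^{-2}\int_\alpha^1\big(1-Q(p)\big)\,dp. \tag{6}
$$

*Proof.* Set

$$
x(p)=\lambda\rho(p)-\frac{z(p)}{p^{1+\theta}}
=\frac1{p^{1+\theta}}\int_\alpha^p t^\theta\big[\theta\lambda\rho(t)+\rho(Q(t))\big]\,dt .
$$

Then $x(\alpha)=0$, as a limit if $\alpha=0$. For $p>\alpha$ we have $0<x(p)\le\lambda\rho(p)<\rho(Q(p))$ and

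$$
px'(p)=\theta\big(\lambda\rho(p)-x(p)\big)+\rho(Q(p))-x(p)>0. \tag{7}
$$

Let rank $p$ of Country 1 and rank $Q(p)$ of Country 2 bid $x(p)$. Country 2's ranks below $Q(\alpha)$ bid $0$, and its ranks above $Q(1)$ bid $x(1)$. All these bids are affordable, and they give (6).

A type $r$ of Country 2 that bids $x(p)$ earns

$$
(r-x(p))\,p+\int_\alpha^p\theta\big(\lambda\rho(t)-x(t)\big)\,dt .
$$

By (7) the derivative in $p$ is $r-\rho(Q(p))$, which is decreasing. Bids above $x(1)$ only add cost. So the prescribed bids are optimal.

Now let Country 1 have rank $q\in(\alpha,1)$ and bid $x(p)$, with $p\in(\alpha,1)$. By (1) and (7), its payoff is locally Lipschitz in $p$, with derivative almost everywhere equal to

$$
\theta\lambda\big(\rho(q)-\rho(p)\big)Q'(p)+p^{1+\theta}x'(p)\,\big(Q(p)/p^\theta\big)' .
$$

For $p<q$ both terms are nonnegative. If $p>q$ and the bid is affordable, then $x(p)\le\lambda\rho(q)<\lambda\rho(p)$, so $z(p)>0$. The second term then vanishes and the first is nonpositive.

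It remains to check the extreme bids. Bidding $0$ earns at most the limit of this payoff as $p\downarrow\alpha$. If $Q(1)=1$, bids of at least $x(1)$ earn at most the limit as $p\uparrow1$. If $z(1)=0$, they are unaffordable. ∎

The *elasticity* of a positive function $h$ is $ph'(p)/h(p)$.

**Corollary 1.** *Let $0<\theta<1$ and let $\rho$ be regular with $\rho(\alpha)=0$. Suppose that $g$ is increasing, continuous on $[\alpha,1]$ and locally Lipschitz on $(\alpha,1]$. Suppose also that $H\circ g$ has elasticity at least $\theta$ almost everywhere on $\{H\circ g<1\}$. Then Lemma 3 applies to*

$$
Q(p)=\min\{H(g(p)),\,p^\theta\}.
$$

*Proof.* The ratio $Q/p^\theta$ is positive for $p>\alpha$ and is nondecreasing. On the initial interval where it is below $1$, we have $\rho(Q)=g>\lambda\rho$, so $z=0$. Afterwards $Q=p^\theta\ge p$, so $\lambda\rho<\rho(Q)\le g$ and $z$ is nondecreasing. All the hypotheses follow. ∎

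## 4. The Sharp Bound for Arbitrary $\beta$

Divide the ranks into geometric blocks $I_k=(\mu^{k+1},\mu^k]$, $k\ge0$. A rank lies in $I_k$ with probability $\ell_k=|I_k\cap[\alpha,1]|/\delta$. Define

$$
G(\alpha,\lambda)=\frac{\lambda}{\delta^2}\sum_{k\ge0}\mu^k\big(\mu^{k+1}-\alpha\big)_+
=\sum_{j<k}\ell_j\ell_k=\frac12-\frac12\sum_{k\ge0}\ell_k^2 . \tag{8}
$$

This is the probability that Country 2's rank lies in a strictly higher block than Country 1's.

**Theorem 1.** *Let $0\le\alpha<1$ and $0<\lambda<1$. For every continuous $F$, every $\beta>0$ and every equilibrium,*

$$
\pi\ge G(\alpha,\lambda).
$$

*The bound is sharp: $\Pi(\alpha,\beta,\lambda)\to G(\alpha,\lambda)$ as $\beta\to0$.*

*Proof of the bound.* We claim that whenever $0<p\le1$ and $\mu p\ge\alpha$,

$$
\int_{\mu p}^{p}U'(\rho(t))\,dt\ \ge\ \lambda\mu p^2 . \tag{9}
$$

If $U(r)\ge\mu pr$ for all $r>0$, then $U'\ge\mu p$ and (9) is immediate. Otherwise, since (4) gives $U(\rho(p))\ge\mu p\,\rho(p)$, continuity provides $v>0$ with $U(v)=\mu pv$.

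For $t\in(\mu p,p]$, inequality (4) gives $\mu pv\ge t\big(v-\lambda\rho(t)\big)$. Hence

$$
\rho(t)\ge\frac{v(t-\mu p)}{\lambda t}\ge\frac{v(t-\mu p)}{\lambda p}.
$$

The last expression runs linearly from $0$ to $v$. As $U'$ is nondecreasing,

$$
\int_{\mu p}^pU'(\rho(t))\,dt\ge\frac{\lambda p}{v}\int_0^vU'(r)\,dr=\frac{\lambda p}{v}\,U(v)=\lambda\mu p^2 .
$$

This proves (9). Thus each block $I_k$ contained in $[\alpha,1]$ contributes at least $\lambda\mu^k(\mu^{k+1}-\alpha)$ to the integral in (5). The integrand is nonnegative elsewhere, so $\pi\ge G$.

*Proof of sharpness.* Fix $0<\eta<\lambda/3$ and put $\nu=\mu+2\eta$. Define $g$ on $[\nu,1]$ by linear interpolation between

$$
g(\nu)=\eta,\qquad g(\nu+\eta)=1-\eta,\qquad g(1)=1 .
$$

Extend it to $[0,1]$ by $g(\nu p)=\eta g(p)$ and $g(0)=0$. It is continuous and strictly increasing. Define the distribution by

$$
\rho(p)=\frac1{\lambda p}\int_\alpha^pg(t)\,dt .
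$$

Then $\rho(\alpha)=0$, $\rho'>0$ and $g=\lambda(p\rho)'$. Moreover,

$$
\int_0^1g\le\eta+1-\nu=\lambda-\eta\le\lambda(1-\eta).
$$

By self-similarity, $\rho(\nu^k)\le\eta^k(1-\eta)$ whenever $\nu^k>\alpha$. In particular $\rho(1)<1$, so $\rho$ is regular. Since $g\ge\eta^k(1-\eta)$ on $[(\nu+\eta)\nu^k,\nu^k]$, we also obtain

$$
H(g(p))\ge\nu^k\qquad\text{for }p\in[(\nu+\eta)\nu^k,\nu^k],\ p>\alpha. \tag{10}
$$

We next check the elasticity condition of Corollary 1. By self-similarity, the elasticity of $g$ is at least some $c>0$ almost everywhere. The elasticity of $\rho$ at $q$ is less than $qg(q)/\int_\alpha^qg$, and this is bounded by some $C$ on the range of $H\circ g$. For $\alpha=0$ the bound holds because the expression is invariant under $q\mapsto\nu q$. For $\alpha>0$ it holds because the range lies in the compact set $[H(g(\alpha)),1]\subset(\alpha,1]$.

Therefore $H\circ g$ has elasticity at least $c/C$ until it reaches $1$. Corollary 1 applies for all small $\theta$, and (6) gives

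$$
\limsup_{\beta\to0}\Pi\le\delta^{-2}\int_\alpha^1\big(1-H(g(p))\big)\,dp .
$$

Finally let $\eta\to0$. By (10), $\liminf H(g(p))\ge\mu^k$ for every $p>\alpha$ in the interior of $I_k$. By Fatou's lemma, the right side has upper limit at most

$$
\sum_k\ell_k\,\frac{1-\mu^k}{\delta}=\sum_{j<k}\ell_j\ell_k=G. \qquad ∎
$$

The following consequences are read off from (8).

**Corollary 2.** *The optimal guarantee $G$ is always less than $1/2$. It is zero exactly when $\lambda\ge1-\alpha$. For total conquest,*

$$
G(0,\lambda)=\frac{1-\lambda}{2-\lambda}.
$$

In the extremal examples, resources lie on widely separated scales, one for each block. Country 2 can cheaply defeat a rival on a lower scale. Against a rival on its own scale, defence costs slightly more than it saves, so Country 2 concedes almost all of those contests. Since $\beta$ is small, this happens although Country 2 leads in both arms and production.

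## 5. Bounds for the Cases $\beta\ge\lambda$ and $\beta<\lambda$

We now fix the production levels. For $\theta\le1$, the unconstrained matching $Q=p^\theta$ would give the winning probability

$$
B(\alpha,\theta)=\delta^{-2}\int_\alpha^1(1-p^\theta)\,dp .
$$

We first show that the resource constraints cannot push the stronger country below this value.

**Theorem 2.** *Let $\lambda<1$ and $\tau=\min\{\theta,1\}$. For every continuous $F$ and every equilibrium, $\pi\ge B(\alpha,\tau)$. In particular, $\pi\ge1/2$ whenever $\beta\ge\lambda$.*

*Proof.* We show that

$$
A_2(a)\le A_1(a)^\tau\qquad\text{for all }a>0. \tag{11}
$$

First suppose $A_1(a)=0$, and let $\underline x\ge a$ be the bottom of the support of $x_1$. Then $r_1\ge\underline x/\lambda>\underline x$ almost surely, and the same holds for $r_2$. So Country 2 can earn a positive payoff, whereas bids up to $a$ earn nothing. Hence $A_2(a)=0$.

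Now suppose (11) fails at $a$, so that $A_2(a)>A_1(a)>0$. We prove that it also fails at $a'=a/\sqrt\lambda$. Iterating gives a contradiction, because $A_1=A_2=1$ beyond $1$.

*Step 1: types of Country 2 with a best response above $a$ have $r>a/\lambda$.* By (2), $A_2(a)>H(a/\lambda)$. So some type $r'>a/\lambda$ has a best response $x'\le a$. Suppose a type $r<r'$ has a best response $x>a$. Both types can afford both bids, and adding their optimality inequalities gives $A_1(x)=A_1(x')$. Then $A_1$ is constant and positive on $[x',x]$, so type $r$ gains by lowering its bid slightly. This is a contradiction.

*Step 2: $A_1$ is Lipschitz on $[a,a']$.* Any best response $x>a$ of Country 1 satisfies

$$
A_2(x)>A_2(x')\qquad\text{for all }x'<x, \tag{12}
$$

since otherwise a slightly lower bid would be better.

Take $a\le v<w\le a'$ with $A_1(w)>A_1(v)$. By (12), $A_2(w)>A_2(v)$. Let $v^*=\inf\{x>v:A_2(x)>A_2(v)\}$. By (12), Country 1 has no mass in $(v,v^*)$. If $v^*>v$, it has no atom at $v^*$ either, because (12) would make that a common atom. Thus $A_1(v^*)=A_1(v)$.

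Country 2 has best responses $x\in(v,w]$ with $x\ge v^*$ arbitrarily close to $v^*$. By Step 1, their types $r$ exceed $a/\lambda$ and can afford $w$. So $(r-w)A_1(w)\le(r-x)A_1(x)$, which implies

$$
(a/\lambda-a')\big(A_1(w)-A_1(x)\big)\le w-v .
$$

By right continuity we may replace $A_1(x)$ with $A_1(v^*)=A_1(v)$.

*Step 3: comparing growth rates.* Let $\bar y_i(x)=\mathbb E[y_i\mid x_i=x]$ and $S=\bar y_1+\bar y_2$. At Lebesgue almost every $x$, the functions $A_i$ and $Y_i$ are differentiable and $Y_i'=\bar y_iA_i'$. Also, a property that holds $dA_i$-almost everywhere holds at Lebesgue almost every $x$ with $A_i'(x)>0$.

At almost every $x\in(a,a')$ with $A_1'(x)>0$, Country 1's types bidding $x$ cannot gain by bidding less. Differentiating (1) and averaging over these types gives

$$
SA_2'\ge\theta A_2>0 .
$$

In particular $A_2'(x)>0$. By Step 1, Country 2's types bidding $x$ can afford to bid more, and the same computation gives $SA_1'\le A_1$. Therefore

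$$
A_2'/A_2\ \ge\ \theta A_1'/A_1\ \ge\ \tau A_1'/A_1 .
$$

This is trivially true where $A_1'=0$. Since $\ln A_1$ is absolutely continuous on $[a,a']$ and $\ln A_2$ is nondecreasing, integration shows that $A_2/A_1^\tau$ is at least as large at $a'$ as at $a$. This proves (11).

To finish, write $A_i(0-)=\alpha$. By Lemma 1 and (11), almost surely

$$
A_2(x_1)=A_2(x_1-)\le A_1(x_1-)^\tau .
$$

The variable $A_1(x_1-)$ is stochastically dominated by the uniform law on $[\alpha,1]$. The result now follows from (3). ∎

The condition $\beta\ge\lambda$ cannot be relaxed at all.

**Theorem 3.** *Let $\beta<\lambda<1$, and put $m=\min\{1-\beta/\lambda,\ \lambda/(1-\alpha)\}$. Then*

$$
\frac m9\ \le\ \frac12-\Pi(\alpha,\beta,\lambda)\ \le\ \frac m2 .
$$

*Moreover, $\Pi=B(\alpha,\theta)$, and the infimum is attained, if $\lambda\ge1-\alpha$, or if $\alpha>0$ and $(1-\theta)\ln(1/\alpha)\le\lambda/e$.*

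*Proof.* Since $\ell_k\le\lambda/\delta$, eq. (8) gives $1/2-G\le\lambda/(2\delta)$. Since $p^\theta-p\le(1-\theta)(1-p)$, we have $1/2-B\le(1-\theta)/2$. Theorems 1 and 2 now give the upper estimate.

For the lower estimate take $\rho(p)=p^n$ with $n=e/\lambda$. Then $g(p)=(sp)^n$, where

$$
s=(e+\lambda)^{\lambda/e}>e^{\lambda/e}.
$$

The curves $sp$ and $p^\theta$ cross at $p_1=s^{-1/(1-\theta)}<1$.

If $p_1\le\alpha$, take $Q=p^\theta$. Then $z$ is nondecreasing, Lemma 3 applies, and $\pi=B$. This covers the case $(1-\theta)\ln(1/\alpha)\le\lambda/e$.

If $p_1>\alpha$, then for $p_0\in[\alpha,p_1]$ consider

$$
Q(p)=\begin{cases}s\,p_0^{1-\theta}p^\theta&p\le p_0,\\ sp&p_0\le p\le p_1,\\ p^\theta&p\ge p_1.\end{cases}
$$

On these three intervals $z$ is respectively nonincreasing, constant and nondecreasing. Its minimum $z(p_0)$ depends continuously on $p_0$ and is nonnegative when $p_0=\alpha$. Choose $p_0$ so that this minimum is zero, or take $p_0=p_1$ if it is always positive. In either case Lemma 3 applies.

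We have thus found an equilibrium with $Q\ge\min\{sp,p^\theta\}$ for all parameters. Now $s-1\ge\lambda/3$, and

$$
p^\theta-p\ge(1-\theta)\,p\ln(1/p)\ge(1-\theta)\,p(1-p).
$$

Substituting $p=1-\delta t\ge1-t$ in (6) gives

$$
\frac12-\pi=\delta^{-2}\int_\alpha^1\big(Q(p)-p\big)\,dp
\ge m\int_0^1(1-t)\min\{\tfrac13,t\}\,dt=\frac{19m}{162}>\frac m9 .
$$

Finally, suppose $\lambda\ge\delta$, which forces $\alpha>0$. Take $\rho(p)=1-\alpha/p$ and $Q=p^\theta$. Then $g=\lambda\ge\rho(1)$, so $z\ge0$, and Lemma 3 gives $\pi=B$. In both exact cases, Theorem 2 shows that $B$ is the minimum. ∎

## 6. Bounds for Restricted Distributions

When $\lambda$ is small, these examples need widely dispersed resources. We measure the concentration of $F$ by

$$
\chi=\Pr[\,1/2\le r_1/r_2\le2\,].
$$

The military lead $1/\lambda$ needed to guarantee even odds is then of order $1/(\delta\chi)$.

**Theorem 4.** *Let $\lambda<1$.*

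*(a) If $\lambda\le\delta\chi/4$, then $\pi\ge1/2$ for every $\beta$ and every equilibrium. Conversely, for each $\chi\in(0,1/2]$ there is a continuous $F$ with that value of $\chi$ which has an equilibrium with $\pi<1/2$ whenever $\lambda\ge2\delta\chi$ and $\beta$ is small enough.*

*(b) For uniform $F$, the infimum of $\pi$ over $\beta$ and equilibria is*

$$
\int_0^1\Big(1-\frac{\lambda\alpha}{\delta}-2\lambda r\Big)_+dr. \tag{13}
$$

*It is at least $1/2$ exactly when $\lambda\le(1-\alpha)/2$.*

*Proof.* (a) By (4), $U'(r)\ge U(r)/r\ge H(2r)-2\lambda$. Lemma 2 then gives

$$
\pi\ge\Pr[r_1\le2r_2]-\frac{2\lambda}{\delta}=\frac{1+\chi}2-\frac{2\lambda}\delta .
$$

For the converse take $F(r)=r^{1/n}$ with real $n\ge1$. Then $\chi=1-2^{-1/n}\ge1/(2n)$, and $\chi$ ranges over $(0,1/2]$. Until it reaches $1$,

$$
H(g(p))=\alpha+\lambda^{1/n}(p-\alpha)^{1-1/n}\big((n+1)p-\alpha\big)^{1/n}.
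$$

By the weighted AM–GM inequality, its derivative is at least $(\lambda(n+1))^{1/n}\ge\lambda$. So its elasticity is at least $\lambda\alpha$ when $\alpha>0$, and it equals $1$ when $\alpha=0$. Corollary 1 therefore applies for small $\theta$.

If $\lambda\ge2\delta\chi$, then $\lambda n\ge\delta$, and for $p>\alpha$

$$
g(p)=\lambda\Big(1+\frac{np}{p-\alpha}\Big)\rho(p)\ge\lambda\Big(1+\frac n\delta\Big)\rho(p)>\rho(p).
$$

Hence $Q(p)>p$ on $(\alpha,1)$, and $\pi<1/2$.

(b) For $n=1$, the equilibria just constructed have $\pi$ tending to (13) as $\theta\to0$. In the other direction, Lemma 2 and (4) give

$$
\alpha+\delta\pi\ge U(1)\ge\max_{0\le s\le1}(\alpha+\delta s)(1-\lambda s).
$$

This maximum equals $\alpha$ plus $\delta$ times (13). Finally, (13) equals $1/2$ at $\lambda=\delta/2$ and is strictly decreasing in $\lambda$ while positive. ∎

## 7. Discussion

In the ordinary two-bidder all-pay auction with independent private values, a stochastically stronger bidder bids stochastically more, and so wins at least half the time. Ding [7, Proposition 1] proves this without regularity assumptions. Annexation differs because resources cap the bids and arming reduces the prize. Reversals caused by an endogenous prize are known under complete information, in the conflict models of Hirshleifer [3] and Skaperdas [8], and for payoffs in the all-pay auctions with spillovers of Betto and Thomas [9]. The closest result under private information is that of [1], for uniform resources and total conquest. Theorem 1 gives the largest possible reversal over all continuous distributions, for every forfeit. Its block pattern is analogous to the block triangular matrices in Brualdi and Solheid's work on minimum spectral radius [10], although we use none of their results.

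Theorems 2 and 3 locate the limit of the conclusion drawn in [2]. Read as a guarantee of at least even odds, it holds for every continuous distribution on the line $\beta=\lambda$ considered there, and also for $\beta>\lambda$. For every $\beta<\lambda$ it fails for some distribution, even though lowering $\beta$ only enlarges the stronger country's lead in production.

The lower bound in Theorem 1 uses only that Country 1's strategy is feasible and that Country 2 best responds. Its proof also applies unchanged to the variant proposed in [2] in which third parties absorb part of the forfeit, provided the winner receives a positive share. The lower bounds concern any equilibrium that exists, while in every example the equilibrium is exhibited. We have not found the exact value of $\Pi$ at a fixed $\beta<\lambda$ outside the two regions given in Theorem 3.

## References

[1] R. Hodler and H. Yektaş, All-pay war, *Games and Economic Behavior* 74 (2012), 526–540.

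[2] B. Kang and J. Unwin, All-pay auctions as models for trade wars and military annexation, arXiv:2002.03492. Our citations refer to this version. See also *Letters in Spatial and Resource Sciences* 15 (2022), 145–160.

[3] J. Hirshleifer, The paradox of power, *Economics and Politics* 3 (1991), 177–200.

[4] E. Amann and W. Leininger, Asymmetric all-pay auctions with incomplete information: the two-player case, *Games and Economic Behavior* 14 (1996), 1–18.

[5] R. B. Myerson, Optimal auction design, *Mathematics of Operations Research* 6 (1981), 58–73.

[6] J. Bulow and J. Roberts, The simple economics of optimal auctions, *Journal of Political Economy* 97 (1989), 1060–1090.

[7] Y. Ding, An explicit solution for the two-bidder all-pay auction with arbitrary type distributions, arXiv:2609.14041.

[8] S. Skaperdas, Cooperation, conflict, and power in the absence of property rights, *American Economic Review* 82 (1992), 720–739.

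[9] M. Betto and M. W. Thomas, Asymmetric all-pay auctions with spillovers, *Theoretical Economics* 19 (2024), 169–206.

[10] R. A. Brualdi and E. S. Solheid, On the minimum spectral radius of matrices of zeros and ones, *Linear Algebra and its Applications* 85 (1987), 81–100.
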